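# How Many Observations Make Model-Based Diagnosis Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many internal wires of a combinational circuit must be observed before a minimum-cardinality diagnosis of the readings can be computed in polynomial time. We consider circuits with observed inputs, no fault models, $n$ gates of bounded fan-in, and a jointree of width $w$, in which $k$ gates misbehave. First, we give polynomial-time probing algorithms that reduce the consequence to a single term. One makes $O(\sqrt{nk})$ probes in expectation on every system structure, and the other makes $O(kw\log n)$. Second, we show that about $\min(kw,n)$ fixed sensors suffice when faults are independent. Finally, assuming one-way functions secure against polynomial-size circuits, we prove that $\min(kw,\sqrt{nk})$ probes and $\min(kw,n)$ sensors are optimal up to a factor $n^{\epsilon}$, whenever $k=n^{\kappa}$ and $w=n^{\omega}$ for fixed $0<\kappa<1$ and $0<\omega\le1$. The lower bounds hold for independent faults and allow any polynomial-size compilation of the circuit. The obstacle is computational, since $O(k\log n)$ probes suffice when time is unlimited.

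## 1. Introduction

This paper is concerned with the computational value of observations in model-based diagnosis. Darwiche (1998) showed that the diagnoses of a structured system description can be characterized in time

$$O\Big(\sum_{\mathcal C}|\mathcal C|\,2^{|\mathcal C\setminus \mathbf E|}\Big),$$

where $\mathcal C$ ranges over the cliques of a jointree and $\mathbf E$ is the set of observed atoms. A narrow system is therefore easy to diagnose, and so is a fully observed one. He also proposed using this bound to decide which observations would save the most computation.

The bound leaves open how strongly a wide system must be observed. If the width is proportional to the number of components, the bound stays exponential until a constant fraction of the system is observed. This could be a limitation of jointrees, or it could be a property of diagnosis itself.

We answer the question for combinational circuits with observed inputs, bounded fan-in and no fault models. Let $n$ be the number of gates, $k$ the number that misbehave, and $w$ the width of a given jointree. There are three results:

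1. **Probing any system structure:** If wires can be probed one after another, then $O(\sqrt{nk})$ probes suffice in expectation, whatever the structure and wherever the faults lie. The algorithm needs little more than $k+1$ simulations of the circuit. It ends with a unique minimal diagnosis, in which every gate has been seen to misbehave. A second algorithm makes $O(kw\log n)$ probes and also runs in polynomial time.

2. **Placing fixed sensors:** If faults are independent, then $O(kwn^{\epsilon})$ sensors placed in advance allow all minimum-cardinality diagnoses to be characterized in polynomial time, with high probability, for any fixed $\epsilon>0$.

3. **Matching lower bounds:** If one-way functions exist, these exponents cannot be improved for $k=n^{\kappa}$ and $w=n^{\omega}$, where $0<\kappa<1$ and $0<\omega\le1$ are fixed. This holds when gates fail independently with the same probability and the diagnoser knows the entire circuit.

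Under the conditions of the third result, and ignoring factors $n^{\epsilon}$, the number of observations required by the hardest circuits is as follows.

| | $w\le\sqrt{n/k}$ | $\sqrt{n/k}\le w\le n/k$ | $w\ge n/k$ |
|---|---|---|---|
| Fixed sensors | $kw$ | $kw$ | $n$ |
| Adaptive probes | $kw$ | $\sqrt{nk}$ | $\sqrt{nk}$ |

In terms of the fault rate $p=k/n$, probing a fraction of about $\sqrt p$ of the wires removes all dependence on structure.

The results also bear on sequential diagnosis, where probes are chosen for the information they carry (de Kleer & Williams, 1987). A diagnoser with unlimited time needs only $O(k\log n)$ probes. On our hard circuits, every polynomial-time strategy needs more by a factor of nearly $\min(w,\sqrt{n/k})$.

Section 2 defines the setting. Section 3 gives the probing algorithms, Section 4 treats fixed sensors, and Section 5 presents the lower bounds. Section 6 discusses limitations and earlier work. The hard circuits are specified in Appendix A, and the proofs are collected in Appendix B.

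## 2. Circuits and their Observations

We first recall the notions we need from structure-based diagnosis, and then distinguish two ways of acquiring observations.

### 2.1 Circuits

**Definition 1 (Circuit)** *A circuit is a structured system description $(\mathbf P,\mathbf A,\mathcal G,\Delta)$ of the following form. The nodes $\mathbf P$ of the directed acyclic graph $\mathcal G$ are atoms called wires. Its roots are called inputs and have empty descriptions. Every other node $O$ is called a gate. It has its own assumable $okO$ and the description*

$$okO\supset\big(O\equiv f_O(\mathcal G_O)\big),$$

*where $f_O$ is a Boolean function of the parents $\mathcal G_O$ of $O$. Some gates are designated as outputs.*

We write $n\ge2$ for the number of gates and $d$ for the largest number of parents. Each $f_O$ is assumed to be evaluable in polynomial time. We fix a topological order of the wires, to which the words "first" and "earlier" refer. Logarithms are to base 2.

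The *ports* of a gate are the gate and its parents. A *jointree* is a tree of sets of wires, called cliques, such that the ports of each gate lie in some clique and the cliques containing any given wire form a subtree. Its *width* is the size of its largest clique minus one.

A *state* assigns a value to every wire. Gate $O$ is *violated* in a state if its value differs from that prescribed by $f_O$. Given the input values, each set $S$ of gates determines one state $v_S$ in which exactly the gates of $S$ are violated. It is computed by simulating the circuit with those gates inverted. The actual state is $v_F$ for an unknown set $F$.

### 2.2 Explanations and Conclusive Observations

An *observation* $\phi$ is a conjunction of literals that hold in $v_F$. The *initial observation* gives the values of the inputs and outputs, and every observation we consider extends it.

We identify a diagnosis with the set of gates it declares faulty. The *consequence* $Cons(\phi)$ is the strongest sentence over the assumables entailed by $\Delta\cup\{\phi\}$. Its models are the diagnoses (Darwiche, 1998, Theorem 1).

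**Definition 2 (Explanation)** *A set $S$ of gates is an explanation of $\phi$ if $v_S\models\phi$.*

**Definition 3 (Conclusive Observation)** *A gate is convicted by $\phi$ if $\phi$ mentions all of its ports and shows it to be violated. The observation is conclusive if the gates it convicts form an explanation of it.*

**Lemma 1** *The diagnoses of $\phi$ are the supersets of its explanations. In particular, a minimum-cardinality diagnosis is an explanation with at most $|F|$ gates. If $\phi$ is conclusive and convicts the gates $H$, then $H\subseteq F$ and*

$$Cons(\phi)\equiv\bigwedge_{O\in H}\neg okO.$$

Consider for example an input $A$ followed by three inverters $B$, $C$ and $D$. The initial observation $A\wedge D$ has the consequence $\neg okB\vee\neg okC\vee\neg okD$. If we go on to read $\neg B$ and $\neg C$, the observation becomes conclusive and its consequence is $\neg okC$.

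### 2.3 Probes and Sensors

A *probe* reads the value of one wire in $v_F$, and it may be chosen in the light of all earlier readings. A *sensor* also reads one wire, but all sensors must be placed before any reading is available. In both cases the initial observation is free.

## 3. Diagnosis by Probing

Our algorithms maintain a set $H\subseteq F$ of convicted gates and compare their readings with the predicted state $v_H$. A wire is *deviant* if its values in $v_H$ and $v_F$ differ.

**Lemma 2** *If $H\subseteq F$, then a deviant wire with no deviant parent is a gate in $F\setminus H$.*

We can therefore convict a new gate by starting from an observed deviant wire and walking backwards through deviant parents. The difficulty is that the walk may be long.

### 3.1 Arbitrary System Structures

The algorithm in Figure 1 shortens its walks by probing a random sample of wires and starting from the first deviant wire it knows. This follows Aldous's (1983) method for local search.

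Drawing a new sample for each fault would cost about $k\sqrt n$ probes, so we use one growing sample for all faults. A conviction can change the prediction throughout the circuit, and it depends on the sample. The proof shows that the sample nevertheless remains effective.

```
PROBE_AND_DIAGNOSE
01. H ← {}; for each gate O, draw r(O) uniformly from {1,...,n}
02. while some observed wire is deviant do
03.    j ← |H|+1; probe each gate O with r(O) ≤ ⌈√(dnj)⌉
04.    O ← the first observed deviant wire
05.    probe the parents of O
06.    if some parent of O is deviant then
          O ← the first such parent; go to 05
07.    H ← H ∪ {O}; recompute v_H
08. return H
```

*Figure 1: An algorithm for reaching a conclusive observation. The draws on line 01 are independent, and wires already observed are not probed again.*

**Theorem 1 (Sampling)** *For every circuit and every actual state with $k$ violated gates, the algorithm in Figure 1 reaches a conclusive observation after at most $3\sqrt{dnk}$ probes in expectation. It runs in polynomial time and simulates the circuit at most $k+1$ times.*

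The algorithm needs neither $k$, nor fault probabilities, nor a jointree.

### 3.2 Narrow System Structures

When the width is small, separators can take the place of the sample, as in the local search method of Llewellyn, Tovey, and Trick (1989).

**Theorem 2 (Separation)** *Given a circuit and a jointree of width $w$, a deterministic algorithm reaches a conclusive observation after at most $(2w+1)k(\log n+2)$ probes, where $k=|F|$. Its running time is polynomial in the sizes of the circuit and the jointree.*

### 3.3 Unlimited Computation

For comparison, we record what is possible when time is no concern. The proof is the usual halving argument (see Hegedűs, 1995).

**Theorem 3 (Halving)** *With unlimited computation, a conclusive observation of any circuit can be reached after at most $(d+1)(k\log n+k+2)$ probes, where $k=|F|$.*

## 4. Diagnosis with Fixed Sensors

Subsystems that share only observed atoms can be diagnosed separately (Darwiche, 1998, Theorem 4). We use sensors to cut the circuit into such subsystems, each so small that it is unlikely to contain more than a constant number of faults. The subsystems may still be wide.

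**Theorem 4 (Sensor Placement)** *Fix $0<\epsilon\le1$. Given a circuit, a jointree of width $w$, and $0<p<1$, one can choose in polynomial time at most $(w+1)pn^{1+\epsilon}$ sensors with the following property. Suppose gates are violated independently, each with probability at most $p$. Then, with probability at least $1-1/n$, one can compute in polynomial time a decomposable NNF whose models are the minimum-cardinality diagnoses of the resulting observation. The degree of this polynomial is $O(1/\epsilon)$.*

## 5. The Necessity of Observations

We now show that the bounds of Theorems 1, 2 and 4 have the right exponents.

### 5.1 The Lower Bounds

By a *one-way function* we mean a polynomial-time computable function that polynomial-size Boolean circuits can invert, on a random argument, only with negligible probability. A quantity is *negligible* if it decreases faster than every inverse polynomial.

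**Definition 4 (Efficient Diagnoser)** *An efficient diagnoser is a randomized algorithm that runs in time polynomial in $n$. It receives the circuit, its jointree, the initial observation, and an arbitrary string of polynomial length that may depend on the circuit.*

The extra string accounts for off-line compilation. No limit is placed on the time spent computing it or choosing sensors.

**Theorem 5 (Necessity)** *Suppose that one-way functions exist, and fix rationals $0<\kappa<1$, $0<\omega\le1$ and $\epsilon>0$. Put $k=n^\kappa$ and $w=n^\omega$. Consider either of these budgets:*

*(a) at most $n^{-\epsilon}\min(kw,\sqrt{nk})$ probes;*

*(b) at most $n^{-\epsilon}\min(kw,n)$ sensors.*

*There are $\delta>0$ and a polynomial-time constructible family of circuits, with $n$ gates of at most two inputs and jointrees of width at most $w$, for which the following holds. Let all inputs be false and let each gate be violated independently with probability $k/n$. Then every efficient diagnoser within the budget has probability $o(1)$ of returning an explanation of the initial observation with at most $kn^{\delta}$ gates.*

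The actual faults form an explanation with about $k$ gates. The theorem therefore excludes even a rough approximation of the smallest explanation. By Lemma 1, it also excludes reaching a conclusive observation.

**Corollary 1 (Thresholds)** *Suppose that one-way functions exist, and let $k$ and $w$ be as in Theorem 5. Consider circuits with $n$ gates of at most two inputs, given with jointrees of width at most $w$, whose gates are violated independently with probability $k/n$. The task is to compute in polynomial time, with probability $1-o(1)$, a minimum-cardinality diagnosis of everything observed. Up to a factor $n^{\epsilon}$, for any fixed $\epsilon>0$, the number of probes necessary and sufficient is $\min(kw,\sqrt{nk})$, and the number of sensors necessary and sufficient is $\min(kw,n)$.*

### 5.2 The Hard Circuits

Both families consist of many identical modules. A module turns the accidental pattern of its faults into a short random *key*, and outputs a long pseudorandom string computed from that key. A truly random string has no small explanation. A diagnoser that finds one must therefore have learned something from the interior of the module.

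To resist probes, a module has many places at which it could assemble the key, and one of its faults selects the place. A *packet* then travels from there to the outputs along a pseudorandom path. The packet discards the past of its generator as it moves, so finding it at one point does not reveal where it came from. The diagnoser must retrace the path or search for it blindly. With $W$ parallel positions and nearly $W$ steps, either choice costs nearly $W$ probes, while the network has about $W^2$ gates. This accounts for the square root.

Resisting sensors is cheaper. It is enough for the faults to decide which of $W$ generators receives the key, and this takes about $W$ gates.

## 6. Conclusion and Related Work

We have located the point at which observations make circuit diagnosis tractable, under the assumptions of Corollary 1. The required number of observations grows linearly with the width until it saturates. Saturation occurs at width $\sqrt{n/k}$ for probes and at width $n/k$ for sensors.

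Three limitations should be noted. The lower bounds are conditional and concern specially constructed circuits. They do not cover a constant fault rate, for which a gap remains between Theorem 1 and the information content of the faults. Finally, a conclusive observation need not expose faults whose effects are masked.

The closest earlier work falls into four groups.

- **Structure-based diagnosis.** Darwiche (1998) made the computational effect of observations explicit, and Theorem 4 rests on his decomposition principle. His bound concerns one algorithm and does not depend on the number of faults. Theorem 5 concerns all efficient diagnosers.

- **Sequential diagnosis.** De Kleer and Williams (1987) select probes by entropy, and Siddiqi and Huang (2011) scale this approach through compilation and abstraction. Shapiro (1983) locates errors in a computation tree by bisection. Hyafil and Rivest (1976) show that finding an optimal test sequence is NP-hard when the hypotheses are listed explicitly. We know of no earlier tight bound on the number of probes that a polynomial-time diagnoser needs for multiple faults in general circuits.

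- **Local search.** Sampling followed by descent is due to Aldous (1983), and descent using separators to Llewellyn et al. (1989). Hiding a target at the end of a random path is due to Aldous and was developed by Aaronson (2006). In those lower bounds an oracle supplies the path. Here the circuit is public, so it must generate the path from a few independent faults without exposing them.

- **Cryptography.** The generator carried by a packet is forward-secure in the sense of Bellare and Yee (2003). Decatur, Goldreich, and Ron (1999) used one-way functions to show that efficient learning can require more data than unrestricted learning. Hubáček and Yogev (2017) obtained hardness of local search on exponentially large spaces from obfuscation.

## Appendix A. Constructing the Hard Circuits

This appendix specifies the circuits of Theorem 5. All estimates are for sufficiently large $n$.

### The Generator

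One-way functions imply a pseudorandom generator that stretches $\lambda$ bits to $\lambda+1$ bits (Håstad, Impagliazzo, Levin, & Luby, 1999). We write its output as $Gen(\sigma)=(\sigma',b)$, where $\sigma'$ is a new $\lambda$-bit *seed* and $b$ is an *emitted bit*.

**Lemma 3** *Let $\sigma_0$ be uniform and let $(\sigma_i,b_i)=Gen(\sigma_{i-1})$. For any polynomial bounds on $T$ and on the size of a test, every such test distinguishes $(b_1,\ldots,b_T,\sigma_T)$ from a uniform string with at most negligible advantage.*

For $y\in\{0,1\}^\lambda$, let $\pi(y)$ be the first $\lambda^4$ bits emitted from seed $y$, and let $\sigma(y)$ be the seed that remains.

### Parameters

Let $p=n^{\kappa-1}$. Put $\theta=\min(\omega,(1-\kappa)/2)$ in case (a), and $\theta=\min(\omega,1-\kappa)$ in case (b). In both cases the budget is $n^{\kappa+\theta-\epsilon}$.

Let $c\ge5$ be a constant, depending only on $Gen$, such that each station and each generator described below has at most $\lambda^c$ gates. Choose a rational $\delta>0$ with $(c+7)\delta<\min(\epsilon,\kappa,\theta)$, and let $\lambda=\lceil n^\delta\rceil$. Let $W=2^h$ be the largest power of two not exceeding $n^\theta/\lambda^{c+1}$, and put

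$$q=\Big\lfloor \frac{W}{\lambda^3}\Big\rfloor,\qquad m=\Big\lceil\frac1{pW}\Big\rceil,\qquad M=\Big\lfloor\frac{n^\kappa}{3\lambda^2}\Big\rfloor,\qquad K=\Big\lfloor\frac{\lambda^4}{2\log(n+1)}\Big\rfloor .$$

Then $1\le pWm\le2$, and $q$, $M$ and $K$ tend to infinity. Since $Mq=\Omega(n^{\kappa+\theta}/\lambda^{c+6})$ and $MK=\Omega(n^\kappa\lambda^2/\log n)$, we have

$$n^{\kappa+\theta-\epsilon}=o(Mq)\qquad\text{and}\qquad n^{\kappa+\delta}=o(MK).\tag{1}$$

A *position* is a string $u\in\{0,1\}^h$. For an integer $\ell$, let $e_\ell$ be the position whose only 1 is in the coordinate congruent to $\ell$ modulo $h$.

### Key Lines

A *line* is a chain of buffers that starts at its own input. Since inputs are false, its last wire is true exactly when an odd number of its gates are violated. Gates outside lines are called *logic gates*.

Both kinds of module contain a *key line* of $\lambda m$ buffers for each $i\in\{1,\ldots,\lambda\}$ and each position $u$. Let $s_{i,u}$ be its last wire. The *key* is the string $y$ with $y_i=\bigoplus_u s_{i,u}$.

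The bits of $y$ are independent, and each is the parity of $\lambda Wm\ge\lambda/p$ independent faults. Hence

$$\big|\Pr(y_i=1)-\tfrac12\big|\le e^{-2\lambda},\tag{2}$$

so $y$ is at negligible statistical distance from uniform. Moreover, for each key line,

$$\Pr(\text{the line contains a violated gate})\le p\lambda m\le 2\lambda/W.\tag{3}$$

### The Module for Probes

For each position $u$, add a *carrier line* of $m$ buffers, with last wire $x_u$. Add also the *parity circuits*

$$z_{u,i}=\bigoplus_{u'}(x_u\wedge s_{i,u'}),\qquad i=1,\ldots,\lambda,$$

each consisting of $W$ and-gates followed by a tree of xor-gates. Thus $z_u=y$ if $x_u$ is true. Otherwise all wires of these circuits are false.

Let $L=qh$, so that $L<W$. There is a *station* for each level $\ell=0,\ldots,L$ and each position $u$. A station holds a *packet*, which consists of a flag, a payload of $\lambda^4$ bits, and a seed. The *null* packet has all bits false. Healthy stations behave as follows:

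1. At level 0, station $u$ computes $(1,\pi(z_u),\sigma(z_u))$ and conjoins each bit with $x_u$. The result is its packet.
2. At level $\ell<L$, station $u$ applies $Gen$ to its seed and obtains $(\sigma',b)$. It replaces the seed by $\sigma'$ and sends the packet to station $u\oplus be_\ell$ of the next level. It sends the null packet to the other station in $\{u,u\oplus e_\ell\}$. If its flag is false, it sends null packets to both.
3. At level $\ell>0$, the packet of a station is the bitwise disjunction of the two packets sent to it.

A *collector* computes the bitwise disjunction of all payloads at level $L$. These $\lambda^4$ bits are the outputs.

We count the collector as part of level $L$. We count carrier line $u$ and the circuits $z_{u,i}$ as lying at level 0 and position $u$.

The module is *clean* if no logic gate is violated and exactly one gate in its carrier lines is violated. There are $O(W^2\lambda^c)$ logic gates, which is $o(1/p)$ because $2\theta\le1-\kappa$. The probability of being clean is therefore

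$$(1-o(1))\,pWm\,(1-p)^{Wm-1}\ \ge\ 2e^{-2}-o(1)\ >\ 1/4.$$

To obtain a jointree, let $Z$ consist of the wires $s_{i,u}$, $x_u$ and $z_{u,i}$. Take a path of cliques, each containing $Z$ and the stations of two consecutive levels, and add the collector to the last clique. Each line and each parity circuit has a jointree whose cliques contain at most three wires outside $Z$. Add $Z$ to all its cliques and attach it to the path. The width is $O(W\lambda^c)=O(n^\theta/\lambda)$, which is at most $w$.

### The Module for Sensors

Add $h$ *address lines* of $\lambda Wm$ buffers each. Their last wires form a position $a$. As in (2), $a$ is at negligible distance from uniform, and it is independent of the key lines.

A *funnel* computes $\lambda$-bit strings $R_{\ell,u}$. We put $R_{0,u}=(s_{1,u},\ldots,s_{\lambda,u})$ and, for $\ell=1,\ldots,h$,

$$R_{\ell,u}=\begin{cases}R_{\ell-1,u}\oplus R_{\ell-1,u\oplus e_\ell}&\text{if $u$ and $a$ agree in coordinate $\ell$,}\\ 0&\text{otherwise.}\end{cases}$$

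Each bit is computed by an xor-gate, followed by a gate that masks it using the address bit. In a healthy funnel, $R_{h,a}=y$ and $R_{h,u}=0$ for $u\ne a$.

For each position $u$, a *generator* computes $\pi(R_{h,u})$. A *collector* outputs the bitwise xor of these strings. Since $W$ is even, the output is $\pi(y)\oplus\pi(0)$.

The module is *clean* if no logic gate is violated. There are $O(W\lambda^c)=o(1/p)$ logic gates, so this has probability $1-o(1)$. One clique holding all logic gates and all last wires of lines, with a path of cliques attached for each line, gives a jointree of width at most $w$.

### The Complete Circuit

In either case, the key lines have at most $2\lambda^2/p$ gates and the rest of the module has $o(\lambda^2/p)$. Hence $M$ disjoint modules have at most $n$ gates. We take these modules and add one further line to bring the total to $n$.

## Appendix B. Proofs

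### Proof of Lemma 1

A set $D$ is a diagnosis exactly when some state satisfying $\phi$ violates no gate outside $D$. This says that $D$ contains an explanation. Since $F$ is an explanation, the claim about cardinality follows.

A convicted gate belongs to every explanation, and in particular to $F$. If the convicted gates $H$ form an explanation themselves, then the diagnoses are exactly the supersets of $H$. □

### Proof of Lemma 2

Inputs are never deviant, so the wire is a gate. Its parents have the same values in $v_H$ and $v_F$, while its own values differ. It is therefore violated in exactly one of the two states. Since $H\subseteq F$, it lies in $F\setminus H$. □

### Proof of Theorem 1

Call an execution of lines 03–07 a *round*. By Lemma 2, each round adds a convicted gate of $F\setminus H$ to $H$. There are thus at most $k$ rounds, which gives the bounds on time and simulations. At termination $v_H$ satisfies the observation. Every convicted gate is then violated in $v_H$, so $H$ is the set of convicted gates and the observation is conclusive.

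If $k=0$, no probe is made. Assume $k\ge1$ and let $t_j=\lceil\sqrt{dnj}\rceil$. Line 03 only probes gates with $r(O)\le t_k$. Its expected total cost is at most $\sqrt{dnk}+1$.

To bound the cost of line 05, consider the variant that runs line 03 before each test on line 02. The rounds of the algorithm are an initial segment of the rounds of this variant, which also has at most $k$ rounds. It is enough to bound the cost of line 05 in the variant.

We reveal the values $r(O)$ only as they are needed. To determine round $j$, scan the deviant wires in topological order, revealing $r(O)$ for each. Stop at the first one that is an output, was requested on line 05 in an earlier round, or has $r(O)\le t_j$. This is the wire chosen on line 04. If there is no such wire, the variant terminates.

The actual state is fixed. By induction, $H$ and all requests on line 05 are determined by the values revealed so far. The unrevealed values therefore remain independent and uniform.

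Suppose that $t_j<n$. Each newly revealed value stops the scan with probability at least $t_j/n$. Hence the expected number of values first revealed in scan $j$ is at most $n/t_j$.

A gate visited on line 05 in round $j$ is deviant and no later than the wire chosen on line 04. Its value has therefore been revealed by the end of scan $j$. Each gate causes at most $d$ probes over the whole run, because readings are remembered. Rounds with $t_j\ge n$ make no new probes on line 05. The expected cost of that line is thus at most

$$\sum_{j=1}^{k}\frac{dn}{t_j}\ \le\ \sqrt{dn}\sum_{j=1}^k\frac1{\sqrt j}\ \le\ \sqrt{dn}\,(2\sqrt k-1).$$

Adding the two costs gives at most $3\sqrt{dnk}$. □

### Proof of Theorem 2

We use the standard fact that, for any set $C$ of wires, some clique of the jointree leaves at most $|C|/2$ wires of $C$ in each connected component when it is removed from the graph. Connectivity here ignores the directions of arcs. Such a clique can be found by trying them all. Note also that $d\le w$.

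Replace lines 03–06 of Figure 1 by the following loop:

1. Let $O$ be the first observed deviant wire and let $U$ be the set of unobserved wires. Probe the parents of $O$. If none is deviant, leave the loop.
2. Let $O'$ be the first deviant parent of $O$. It is earlier than $O$, so it lies in $U$. Let $C$ be its connected component in the graph induced on $U$. Choose a clique as above, probe those of its wires that lie in $C$, and repeat.

After step 2, the first observed deviant wire is either $O'$ or a wire probed in that step. In both cases it lies in $C$. Any deviant parent of it is unobserved and adjacent to it, and so also lies in $C$. The next component is therefore a connected subset of $C$ that avoids the clique. It has at most $|C|/2$ wires.

The first component has at most $n$ wires. Step 2 is thus executed at most $\log n+1$ times, and step 1 once more. The two steps together cost at most $2w+1$ probes.

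The loop ends at a gate to which Lemma 2 applies. As in Theorem 1, at most $k$ rounds lead to a conclusive observation. □

### Proof of Theorem 3

Give each set $S$ of gates the weight $n^{-|S|}$. The total weight is $(1+1/n)^n<4$, and $F$ has weight $n^{-k}$.

Let $v$ assign to each wire its weighted majority value among the states $v_S$ that satisfy the current observation, breaking ties arbitrarily. Then $v$ satisfies that observation. If every gate violated in $v$ is convicted, the observation is conclusive.

Otherwise, probe the ports of a gate that is violated in $v$ but not convicted. If all readings agree with $v$, a new gate is convicted, which happens at most $k$ times. If some reading disagrees, the total weight of explanations is at least halved, which happens at most $k\log n+2$ times. Each step costs at most $d+1$ probes. □

### Proof of Theorem 4

Let $s=1/(pn^\epsilon)$. Assign each gate to a clique that contains its ports, and root the jointree. As long as more than $s$ gates remain, select a lowest clique whose remaining subtree is assigned more than $s$ gates, and remove that subtree. At most $n/s$ cliques are selected. Place sensors on their wires, of which there are at most $(w+1)pn^{1+\epsilon}$.

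Partition the gates into *pieces*. Each gate assigned to a selected clique is a piece by itself. The other pieces correspond to the components left by deleting the selected cliques from the jointree, and each has at most $s$ gates.

By the jointree property, a wire that is a port in two different pieces is observed. Hence every port of a piece is either observed or a gate of that piece. A set of gates is an explanation exactly when its intersection with each piece reproduces the readings on that piece, and this can be checked by simulation.

Let $t=\lceil2/\epsilon\rceil$. A piece with at most $s$ gates has $t$ or more violated gates with probability at most $(sp)^t\le n^{-2}$. There are at most $n$ nonempty pieces. With probability at least $1-1/n$, every piece therefore has a local explanation with at most $t$ gates.

In that event, trying all sets of at most $t$ gates finds every smallest local explanation. Write each as an instantiation of the assumables of its piece. Take the disjunction within each piece and the conjunction over pieces. The result is a decomposable NNF, and by Lemma 1 its models are the minimum-cardinality diagnoses. □

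### Proof of Lemma 3

This is the standard hybrid argument. In hybrid $i$, the bits $b_1,\ldots,b_i$ and the seed $\sigma_i$ are uniform, and the rest is computed using $Gen$. Hybrid 0 is the real distribution and hybrid $T$ is uniform. Consecutive hybrids differ only in whether $(\sigma_{i+1},b_{i+1})$ is uniform or an output of $Gen$ on a uniform seed. Each of the $T$ steps therefore contributes negligible advantage. □

### Cracked Modules

Fix an efficient diagnoser. We say that a module is *cracked* if all of the following hold:

- it is clean;
- it receives at most $q$ probes or sensors;
- the returned set has at most $K$ gates in the module, and inverting them reproduces the outputs of the module.

**Lemma 4** *In both constructions, each module is cracked with probability $O(1/\lambda^2)$.*

### Proof of Lemma 4

Fix the random choices of the diagnoser and the faults outside the module. Condition on the module being clean. This does not affect the distribution of faults in key lines or address lines.

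All tests below have size bounded by one polynomial in $\lambda$, with the fixed data built in. Let $\nu$ be a negligible function that bounds their advantage in Lemma 3 plus the statistical errors arising from (2). The *idle* value of a wire is its value when no gate is violated.

**Case (a): probes.** Let $u_0$ be the position of the faulty carrier line. It is uniform and independent of the key lines. At each level $\ell$, exactly one station holds a non-null packet. Let $u_\ell$ be its position and $b_\ell$ the bit it emits, so that

$$u_{\ell+1}=u_\ell\oplus b_\ell e_\ell.$$

The output of the module is $\pi(y)$. A wire can differ from its idle value only if it lies in the collector, at some level $\ell$ and position $u_\ell$, or in a key line containing a violated gate.

Define the *censored run* of the diagnoser as follows. For $j\le q$, its $j$th probe in the module is answered truthfully if the wire lies at a level greater than $L-jh$. Otherwise the probe is *censored* and receives the idle value. In particular, probes of key lines and of level 0 are always censored. The run is abandoned if it requests a $(q+1)$st probe in the module.

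The censored run is a function of $y$ and $u_0$. Until it is abandoned, it agrees with the real run unless some censored probe falls on a wire that is not idle. The module can therefore be cracked only if one of three events occurs in the censored run.

*Event 1: for some $j\le q$, probe $j$ falls in a key line containing a violated gate.*

Given $y$ and $u_0$, the probed line is determined. Its faults depend on this information only through one bit $y_i$. By (2), each value of that bit has probability at least $1/3$. By (3), the conditional probability that the line contains a violated gate is at most $6\lambda/W$. The event has probability at most $6q\lambda/W$.

*Event 2: for some $j\le q$, probe $j$ falls at a level $\ell\le L-jh$ and at position $u_\ell$.*

Fix $j$ and let $\tau=L-(j-1)h$. Let $\sigma$ be the seed held at level $\tau$. The outputs of the module and all truthful answers before probe $j$ can be computed from $(\pi(y),\sigma,u_\tau)$.

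Consider the following test on a string $(\pi,b_0,\ldots,b_{\tau-1},\sigma)$. It draws $u_0$ uniformly and computes $u_1,\ldots,u_\tau$. Using only $(\pi,\sigma,u_\tau)$, it simulates the censored run up to probe $j$. It accepts if that probe is made at some level $\ell\le\tau-h$ and at position $u_\ell$. When the string is generated from $y$, acceptance is exactly the event in question for this $j$.

Suppose instead that the string is uniform. Since $u_0$ is uniform, $u_\tau$ is independent of the string. The bits $b_0,\ldots,b_{\tau-1}$ are then uniform given $(\pi,\sigma,u_\tau)$, which determines the probe. For $\ell\le\tau-h$, the sum in

$$u_\ell=u_\tau\oplus\bigoplus_{i=\ell}^{\tau-1}b_ie_i$$

involves every coordinate, so $u_\ell$ is conditionally uniform. The test accepts with probability at most $1/W$. By Lemma 3 and a sum over $j$, the event has probability at most $q(1/W+\nu)$.

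*Event 3: the censored run returns a set that has at most $K$ gates in the module and reproduces its outputs.*

The entire censored run can be simulated from $(\pi(y),\sigma(y))$ and $u_0$. Consider the test that receives a string $(\pi,\sigma)$, draws $u_0$, and performs this simulation. It accepts if the returned set has at most $K$ gates in the module and inverting them makes the module output $\pi$.

There are at most $(n+1)^K\le2^{\lambda^4/2}$ sets of at most $K$ gates, and each produces one output string. On a uniform string the test therefore accepts with probability at most $2^{-\lambda^4/2}$. By Lemma 3, the event has probability at most $2^{-\lambda^4/2}+\nu$.

Since $q\le W/\lambda^3$, the three probabilities sum to $O(1/\lambda^2)$.

**Case (b): sensors.** The sensors are now fixed, and we may assume that at most $q$ lie in the module. We bound the probability that a given wire is not idle.

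- For a wire in a key line, it is at most $2\lambda/W$ by (3).
- A wire in generator $u$ is idle unless $a=u$, which has probability at most $1/W+\nu$.
- Consider either of the two gates computing bit $i$ of $R_{\ell,u}$. It can be true only if $u$ agrees with $a$ in the first $\ell-1$ coordinates and one of $2^\ell$ particular key lines contains a violated gate. These conditions are independent. Their joint probability is at most $2^{-(\ell-1)}\cdot2^\ell\cdot2\lambda/W+\nu=4\lambda/W+\nu$.

In the censored run, sensors in the address lines and the collector receive their true values, and all other sensors in the module receive idle values. This run differs from the real one with probability at most $q(4\lambda/W+\nu)=O(1/\lambda^2)$.

Now fix the faults in the address lines, which are independent of $y$. The wires of the collector are determined by $a$ and $\pi(y)$, so the censored run can be simulated from $\pi(y)$ alone. Apply the test of Event 3, with $\pi\oplus\pi(0)$ as the output to be reproduced. It shows that the censored run succeeds with at most $K$ gates with probability at most $2^{-\lambda^4/2}+\nu$. □

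### Proof of Theorem 5

The bounds on size, fan-in and width were established in Appendix A.

Modules are clean independently, each with probability greater than $1/4$. Since $M$ tends to infinity, at least $M/5$ of them are clean with probability $1-o(1)$.

Suppose that this happens, and that the diagnoser returns an explanation with at most $n^{\kappa+\delta}$ gates within its budget. By (1), only $o(M)$ modules receive more than $q$ observations, and only $o(M)$ contain more than $K$ gates of the explanation. Modules share no wires, so the explanation reproduces the outputs of each module separately. At least $M/6$ modules are therefore cracked.

By Lemma 4, the expected number of cracked modules is $O(M/\lambda^2)$. By Markov's inequality, at least $M/6$ are cracked only with probability $o(1)$. □

### Proof of Corollary 1

With probability $1-o(1)$ we have $|F|\le2k$.

For probes, the upper bound follows from Theorem 2, from Theorem 1 with Markov's inequality, and from Lemma 1. For sensors, apply Theorem 4 with $\epsilon/2$ in place of $\epsilon$, or observe all $n$ gates, which is conclusive.

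For the lower bounds, Lemma 1 shows that a minimum-cardinality diagnosis of everything observed is an explanation of the initial observation with at most $|F|$ gates. Since $2k\le kn^\delta$ for large $n$, Theorem 5 applies. □
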